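# Lopsided limits of convex games: multiple criteria and a sharp rate

Claude

*Autonomous unpublished manuscript*

**Abstract** Lopsided convergence of Nikaido–Isoda bifunctions has been used to approximate a game that is given in advance. We ask which bifunctions can occur as limits. For unconstrained convex games with two or more agents and finite-dimensional strategies, the everywhere finite limits are exactly the bifunctions of convex *multicriteria* games, with possibly infinitely many criteria. Equivalently, they come from convex switching costs that obey the triangle inequality. The same description holds for Generalized Nash games with fixed regular constraints and locally uniformly bounded costs, when the limit has the same domain as the games. Every such limit is reached by smooth, strongly convex games whose exact equilibria converge to the whole set of weak Pareto equilibria. If the constraints are shared and the limit is an ordinary game, lopsided convergence amounts to continuous convergence of cost differences. Finally, for Lipschitz criteria on a cube and an error that captures lopsided convergence, we determine the best worst-case rate attainable by games whose costs are $L$-Lipschitz in the rivals' strategies.

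**Keywords** Lopsided convergence · Nikaido–Isoda bifunction · Generalized Nash games · Multicriteria games · Switching costs · Rates of approximation

**Mathematics Subject Classification** 49J45 · 49J53 · 90C29 · 91A10

## 1 Introduction

Lopsided convergence goes back to Attouch and Wets [1] and was adapted to finite-valued bifunctions by Jofré and Wets [8,9]. Royset and Wets [14] freed it from product domains, partly to handle Generalized Nash games. They prove that the Nikaido–Isoda bifunctions of such games lop-converge when costs and constraints converge continuously and a constraint qualification holds [14, Theorem 4.10]. There, as in other approximation theories for equilibria [4,6,7,10], the limit problem is specified beforehand. We know of no treatment of the opposite question: if the bifunctions of a sequence of convex games lop-converge, what can the limit be? Closure questions of this kind are familiar in homogenization, where diffusion energies can have nonlocal limits [3].

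We answer the question for bounded sequences of convex games under fixed regular constraints, and for limits with the same domain. The limits are precisely the games in which each agent has a compact family of convex criteria and moves only if all of them improve. Without constraints, boundedness is automatic. A single inequality then separates the closure from the original class: along the moves of one agent, gains are additive in a game and superadditive in a limit of games.

In this setting, and when the constraints are shared, we also obtain a converse to [14, Theorem 4.10]. If the limit is a game, the cost differences must converge continuously. Royset and Wets regard such an assumption as hard to avoid and point to the discussion of variational inequalities in [9].

Approximating a game with several criteria requires costs that oscillate in the rivals' strategies. For Lipschitz criteria on a cube, we determine how much oscillation is needed. With Lipschitz constant $L$, the worst-case error of Definition 5.1 has order $1/L$, unless one agent has both more variables than all its rivals together and sufficiently many criteria. In that case the exponent is smaller, and we find it exactly.

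Several ingredients are borrowed. Multicriteria games are due to Shapley [15]; see also [2]. Simon and Zame [16] use set-valued payoffs to model indeterminate limits of payoffs. Bifunctions with a triangle inequality appear in extensions of Ekeland's principle [11]. Our approximating costs are reference-point scalarizations in the sense of Wierzbicki [18]. Letting a rival carry a copy of an agent's strategy is a known device; see, for example, [5]. Here the copy is stored in small displacements of the rivals' strategies, so the strategy spaces need not be enlarged.

Section 2 gives two examples. The limits are characterized in Sect. 3, consequences follow in Sect. 4, and Sect. 5 contains the rate.

Throughout, $A$ is a finite set of at least two agents. We put $X_a=\mathbb R^{n_a}$ with $n_a\ge1$, $X=\prod_aX_a=\mathbb R^n$ and $m_a=n-n_a$. The maximum norm is $|\cdot|$. When $a$ is understood, $(y,w)$ is the profile in which $a$ plays $y\in X_a$ and its rivals play $w\in X_{-a}$. Convergence along an infinite set $N\subset\mathbb N$ is written $\to_N$.

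## 2 Motivation

A game consists of costs $c_a:X\to\mathbb R$ and constraint mappings $D_a:X_{-a}\rightrightarrows X_a$. Let
$$
C=\{x: x_a\in D_a(x_{-a})\ \forall a\},\qquad D(x)=\prod_aD_a(x_{-a}),\qquad \Delta=\{(x,y):x\in C,\ y\in D(x)\}.
$$
The Nikaido–Isoda bifunction of the game is
$$
F(x,y)=\sum_a\big[c_a(x)-c_a(y_a,x_{-a})\big],\qquad (x,y)\in\Delta .
$$
The equilibria are the points $x\in C$ with $F(x,\cdot)\le0$ on $D(x)$.

### 2.1 A limit that is not a game

Let two agents choose from $[-1,1]$, with costs
$$
c_1^\nu(x)=|x_1-\sin\nu x_2|,\qquad c_2^\nu(x)=|x_2-\sin\nu x_1| .
$$
Their bifunctions satisfy $F^\nu\ge F$, where
$$
F(x,y)=-|y_1-x_1|-|y_2-x_2| .
$$
Given $x$, choose feasible $x^\nu\to x$ with $\sin\nu x_2^\nu=x_1$ and $\sin\nu x_1^\nu=x_2$ for large $\nu$. Then $F^\nu(x^\nu,\cdot)\to F(x,\cdot)$ uniformly. These two facts give lop-convergence of $F^\nu$ to $F$.

In a game, reversing a unilateral move reverses the sign of the gain. Under $F$ both directions lose, so $F$ is not the bifunction of any game. The agents behave as if they paid for changing strategy.

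### 2.2 Games with several criteria

Suppose that agent $a$ has finitely many criteria $c_a^i$. A feasible profile is a weak Pareto equilibrium if no agent has a feasible deviation that strictly lowers all its criteria. This says that $F(x,\cdot)\le0$ on $D(x)$ for
$$
F(x,y)=\sum_a\min_i\big[c_a^i(x)-c_a^i(y_a,x_{-a})\big].
$$
The supremum of one summand over $y_a$ is a standard merit function in multiobjective optimization [17]. The limit in Sect. 2.1 has this form, with the criteria $x_a$ and $-x_a$.

## 3 Limits of convex games

### 3.1 Definitions

Let $C_a(w)=\{y:(y,w)\in C\}$ and $P_a=\{w:C_a(w)\ne\emptyset\}$.

**Definition 3.1** (*Regular constraints*) The constraints are regular when each $D_a$ has a closed graph, $C$ is nonempty and equals the closure of its interior, and $D_a$ and $C_a$ are inner semicontinuous relative to $P_a$.

This covers the unconstrained case and constant closed convex sets with nonempty interior. It also covers any finite system of affine inequalities for each agent, provided $\operatorname{int}C\neq\emptyset$, because a mapping with convex polyhedral graph is Lipschitz on its domain [13, Example 9.35]. **Unless stated otherwise, regular constraints are fixed and all bifunctions have domain $\Delta$.**

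Since $C$ and $\Delta$ are closed, lop-convergence $F^\nu\xrightarrow{lop}F$ in the sense of [14, Definition 3.1] reduces to two conditions.

(L1) For all $N$, $x^\nu\in C\to_Nx$ and $y\in D(x)$, there are $y^\nu\in D(x^\nu)\to_Ny$ with $\liminf_{\nu\in N}F^\nu(x^\nu,y^\nu)\ge F(x,y)$.

(L2) For every $x\in C$, there are $x^\nu\in C\to x$ such that $\limsup_{\nu\in N}F^\nu(x^\nu,y^\nu)\le F(x,y)$ whenever $y^\nu\in D(x^\nu)\to_Ny$.

A game is *convex* if each $c_a$ is continuous on $X$ and convex in $x_a$. Its bifunction depends only on the normalized costs
$$
\hat c_a(y,w)=c_a(y,w)-c_a(0,w).
$$
A sequence of games is *bounded* if its normalized costs are uniformly bounded on bounded sets.

If $D$ is locally bounded, requiring the limit of a bounded sequence to have domain $\Delta$ is no restriction. Indeed, the definition in [14] allows a smaller domain only when values of $F^\nu$ diverge.

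Let $\mathcal F_a$ be the space of convex functions $u:X_a\to\mathbb R$ with $u(0)=0$, under locally uniform convergence. It is separable and metrizable. A subset that is uniformly bounded on bounded sets is locally equi-Lipschitz and relatively compact [12, Theorems 10.6 and 10.9].

**Definition 3.2** (*Multicriteria game*) A convex multicriteria game consists of nonempty-valued mappings $U_a:X_{-a}\rightrightarrows\mathcal F_a$ whose graphs over compact sets are compact. Its bifunction is
$$
F(x,y)=-\sum_as_a(x,y_a),\qquad\text{where}\qquad s_a(x,y)=\max_{u\in U_a(x_{-a})}\big[u(y)-u(x_a)\big].\tag{1}
$$
Its weak Pareto equilibria are the points $x\in C$ such that $s_a(x,\cdot)\ge0$ on $D_a(x_{-a})$ for every $a$.

Finitely many continuous criteria, convex in $x_a$, fit this definition after normalization. The next result describes the functions $s_a$ without reference to criteria. It adapts the representation of a cost by potentials that is familiar from Kantorovich duality.

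**Proposition 3.3** (Criteria and switching costs) *A function $s_a:X\times X_a\to\mathbb R$ has the form in (1) if and only if it is upper semicontinuous, is convex in its second argument, satisfies $s_a(x,x_a)=0$, and obeys*
$$
s_a(x,z)\le s_a(x,y)+s_a\big((y,x_{-a}),z\big)\qquad\text{for all }x\in X,\ y,z\in X_a.\tag{2}
$$

*Proof* A function of the form (1) is upper semicontinuous by the compactness assumption. The other properties are immediate.

Conversely, let
$$
U_a(w)=\big\{u\in\mathcal F_a:\ u(z)-u(y)\le s_a((y,w),z)\ \ \forall y,z\big\}.
$$
Upper semicontinuity makes the graph closed and bounds $s_a$ above on bounded sets. Since $-s_a((y,w),0)\le u(y)\le s_a((0,w),y)$ for $u\in U_a(w)$, the graph is compact over compact sets. By (2), the function
$$
u_x=s_a(x,\cdot)-s_a(x,0)\tag{3}
$$
belongs to $U_a(x_{-a})$. It satisfies $u_x(y)-u_x(x_a)=s_a(x,y)$, which gives (1). □

### 3.2 About necessity

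**Theorem 3.4** (Limits are multicriteria games) *If the bifunctions $F^\nu$ of a bounded sequence of convex games lop-converge to $F:\Delta\to\mathbb R$, then $F$ is the bifunction of a convex multicriteria game.*

*Proof* For $w\in\operatorname{cl}P_a$, let $U_a(w)$ consist of all $u$ such that $\hat c_a^\nu(\cdot,w^\nu)\to_Nu$ for some $N$ and some $w^\nu\in P_a\to_Nw$. Boundedness makes these sets nonempty. The pairs $(w,u)$ form an outer limit of sets, which is closed. By boundedness again, the graph is compact over compact sets. For $w\notin\operatorname{cl}P_a$, let $U_a(w)$ be the union of the sets $U_a(w')$ over the points $w'\in\operatorname{cl}P_a$ nearest to $w$. This defines a multicriteria game.

Fix $x\in C$. Suppose that $x^\nu\in C\to_Nx$ and that $\hat c_b^\nu(\cdot,x^\nu_{-b})\to_Nu_b$ for every $b$. Then $F^\nu(x^\nu,y^\nu)\to_N\sum_b[u_b(x_b)-u_b(y_b)]$ whenever $y^\nu\to_Ny$. Hence (L1) gives
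$$
F(x,y)\le\sum_b\big[u_b(x_b)-u_b(y_b)\big]\qquad\text{for all }y\in D(x).\tag{4}
$$
If $x^\nu$ is the sequence from (L2), then (L2), applied to the $y^\nu$ supplied by (L1), gives the reverse inequality. Passing to a subsequence of that sequence, we obtain $u_b^*\in U_b(x_{-b})$ with
$$
F(x,y)=\sum_b\big[u^*_b(x_b)-u^*_b(y_b)\big]\qquad\text{for all }y\in D(x).\tag{5}
$$

Now take any $u\in U_a(x_{-a})$, with associated $N$ and $w^\nu$. Inner semicontinuity of $C_a$ provides $x_a^\nu\to_Nx_a$ with $(x_a^\nu,w^\nu)\in C$. Along a further subsequence, (4) applies with $u_a=u$. For $y_a\in D_a(x_{-a})$, the profile $y=(y_a,x_{-a})$ lies in $D(x)$. Thus (4) and (5) give
$$
u_a^*(x_a)-u_a^*(y_a)\le u(x_a)-u(y_a).
$$
So $u_a^*$ attains the maximum in (1) for every such $y_a$, and (5) is the required formula. □

### 3.3 About sufficiency

**Theorem 3.5** (Multicriteria games are limits) *Let $F$ be the bifunction of a convex multicriteria game and $E$ its set of weak Pareto equilibria. There is a bounded sequence of games, with $C^\infty$ costs that are strongly convex in the agent's own strategy, such that $F^\nu\xrightarrow{lop}F$ and the equilibrium sets $E^\nu$ converge to $E$ in the Painlevé–Kuratowski sense.*

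*Proof* The tuples $\big(x,(s_a(x,\cdot))_{a\in A}\big)$ with $x\in C$ form a separable metrizable space when the functions are given locally uniform convergence. Choose $\xi^1,\xi^2,\ldots\in C$ whose tuples are dense in this space, and such that the $\xi^j$ lying in $E$ are dense in $E$.

*Construction.* Fix $\nu$, and set $\Xi=\{\xi^1,\dots,\xi^\nu\}$ and $\delta=1/\nu$. Let $B\subset X_a$ be the closed ball about $0$ of radius $\nu+\max_{\xi\in\Xi}|\xi|$. Let $q$ be a positive definite quadratic form on $X_a$ with $q\le\delta$ on $2B$.

Let $\eta\in(0,\delta)$. Since $C$ is the closure of its interior and every $m_a\ge1$, we can move each $\xi\in\Xi$ by at most $\eta$ to a point $\tilde\xi\in C$ so that, for every $a$, the points $\tilde\xi_{-a}$ are distinct. Put
$$
v_a^\xi=\begin{cases}s_a(\xi,\cdot)&\text{if }\xi\notin E,\\ \max\{s_a(\xi,\cdot),\delta\}&\text{if }\xi\in E,\end{cases}
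\qquad h_a^\xi=v_a^\xi*\psi_\eta+q(\cdot-\tilde\xi_a).
$$
Here $\psi_\eta$ denotes a nonnegative mollifier supported in the ball of radius $\eta$. We take $\eta$ so small that, for all $a$ and $\xi\in\Xi$:

(i) $|h_a^\xi(y)-s_a(\xi,y)|\le4\delta$ whenever $y\in B\cap D_a(w)$ and $|w-\xi_{-a}|\le2\eta$;

(ii) if $\xi\in E$, then $\tilde\xi_a$ minimizes $h_a^\xi$ over $X_a$.

For (i), mollification and the quadratic term each contribute at most $\delta$ when $\eta$ is small. If $\xi\in E$, then $s_a(\xi,\cdot)\ge0$ on $D_a(\xi_{-a})$. Closedness of the graph of $D_a$ and compactness of $B$ give $s_a(\xi,y)\ge-\delta$ at the points in (i), again for small $\eta$. Truncation therefore contributes at most $2\delta$. For (ii), observe that $v_a^\xi\ge\delta$ everywhere, with equality near $\xi_a$.

The function $\sigma_a(y,w)=s_a((0,w),y)$ is Borel, locally bounded and convex in $y$. Let $b_a(y,w)=(\sigma_a*\psi_\eta)(y,w)+q(y)$, with mollification in all variables. Choose smooth functions $\chi_a^\xi:X_{-a}\to[0,1]$ with pairwise disjoint supports, such that $\chi_a^\xi$ is supported within $2\eta$ of $\xi_{-a}$ and equals $1$ at $\tilde\xi_{-a}$. Define
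$$
c_a^\nu(y,w)=\Big(1-\sum_{\xi\in\Xi}\chi_a^\xi(w)\Big)b_a(y,w)+\sum_{\xi\in\Xi}\chi_a^\xi(w)\,h_a^\xi(y).
$$
These costs are smooth and strongly convex in $y$.

By (2),
$$
|s_a(\xi,z)-s_a(\xi,z')|\le\max\big\{s_a((z,\xi_{-a}),z'),\ s_a((z',\xi_{-a}),z)\big\},
$$
and the right-hand side does not involve $\xi_a$. Truncation does not enlarge these differences, and mollification averages them. The quadratic terms tend to zero on bounded sets. Hence the sequence of games is bounded.

*Condition (L1).* Let $x^\nu\in C\to_Nx$ and $y\in D(x)$. Inner semicontinuity provides $y^\nu\in D(x^\nu)\to_Ny$. For large $\nu$, both $x_a^\nu$ and $y_a^\nu$ lie in $B\cap D_a(x^\nu_{-a})$. If $\chi_a^\xi(x^\nu_{-a})>0$, then (i) and (2) give
$$
h_a^\xi(y_a^\nu)-h_a^\xi(x_a^\nu)\le s_a\big((x_a^\nu,\xi_{-a}),y_a^\nu\big)+8\delta .
$$
Applying (2) under the integral that defines $b_a$, and combining the two estimates, we obtain
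$$
c_a^\nu(y_a^\nu,x^\nu_{-a})-c_a^\nu(x^\nu)\le8\delta+\sup\big\{s_a(x',y'):|x'-x^\nu|\le2\delta,\ |y'-y_a^\nu|\le2\delta\big\}.
$$
By upper semicontinuity, the upper limit of the right-hand side is at most $s_a(x,y_a)$. Summing over $a$ gives (L1).

*Condition (L2).* Given $x\in C$, choose $\xi(\nu)\in\{\xi^1,\dots,\xi^\nu\}$ such that $\xi(\nu)\to x$ and $s_a(\xi(\nu),\cdot)\to s_a(x,\cdot)$ locally uniformly for every $a$. Let $x^\nu$ be the point to which $\xi(\nu)$ is moved at stage $\nu$. Then $c_a^\nu(\cdot,x^\nu_{-a})=h_a^{\xi(\nu)}$. If $y^\nu\in D(x^\nu)\to_Ny$, then (i) yields
$$
F^\nu(x^\nu,y^\nu)=\sum_a\big[s_a(\xi(\nu),x_a^\nu)-s_a(\xi(\nu),y_a^\nu)\big]+O(1/\nu)\ \to_N\ F(x,y).
$$

*Equilibria.* By (ii), $\tilde\xi\in E^\nu$ for every $\xi\in\Xi\cap E$. Hence the inner limit of $E^\nu$ contains $E$. If $x^\nu\in E^\nu\to_Nx$, then (L1) gives $F(x,\cdot)\le0$ on $D(x)$, so $x\in E$. □

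### 3.4 Unconstrained games

Without constraints, the two theorems combine into a description that needs no boundedness assumption.

**Theorem 3.6** (Closure of the convex games) *A bifunction $F:X\times X\to\mathbb R$ is the lop-limit of the bifunctions of unconstrained convex games if and only if*

(a) *$F$ is lower semicontinuous, and concave in its second argument;*

(b) *$F(x,y)=\sum_aF\big(x,(y_a,x_{-a})\big)$ for all $x,y$; and*

(c) *$F(x,z)\ge F(x,y)+F(y,z)$ whenever $x_{-a}=y_{-a}=z_{-a}$ for some $a$.*

*These are exactly the bifunctions of unconstrained convex multicriteria games. Moreover, every sequence of unconstrained convex games with such a limit is bounded.*

*Proof* Since there are at least two agents, (b) implies $F(x,x)=0$. Put $s_a(x,y_a)=-F(x,(y_a,x_{-a}))$. Proposition 3.3 then shows that (a)–(c) describe the bifunctions (1). In view of Theorems 3.4 and 3.5, only the last assertion remains.

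Suppose it fails. Each cost is continuous, so there are $a$, $N$ and points $(z^\nu,w^\nu)$, convergent along $N$, with $|\hat c_a^\nu(z^\nu,w^\nu)|\to_N\infty$. Let $x^\nu=(0,w^\nu)$ and $\varphi^\nu=F^\nu(x^\nu,\cdot)$. The function $\varphi^\nu$ is concave and vanishes at $x^\nu$.

Apply (L1) at the vertices of a simplex that contains a given closed ball in its interior. By concavity, the $\varphi^\nu$ are eventually uniformly bounded below on that ball. Since $\varphi^\nu(y)\le-\varphi^\nu(2x^\nu-y)$, they are also eventually uniformly bounded above on each ball. This contradicts $\varphi^\nu(z^\nu,w^\nu)=-\hat c_a^\nu(z^\nu,w^\nu)$. □

In the presence of constraints, neither the bound on the costs nor the control of the constraints can simply be dropped from Theorem 3.4.

**Failure without boundedness.** Let two agents choose from $[0,1]$. With $t=\min\{1,\max\{0,\nu x_2\}\}$, set
$$
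c_1^\nu(x)=(1-t)|x_1-t|,\qquad c_2^\nu(x)=\nu\max\{0,x_1-\nu x_2\}.
$$
The lop-limit is $F(x,y)=-(1-x_1)|y_1-x_1|$ if $x_2=0$, and $F(x,y)=0$ otherwise.

For (L2), take $x^\nu=(x_1,x_1/\nu)$ if $x_2=0$, and $x^\nu=x$ otherwise. For (L1), take $y^\nu=(y_1,\max\{y_2,1/\nu\})$, so that the second agent's term is $c_2^\nu(x^\nu)\ge0$. Pass to a subsequence along which $t\to\bar t$. If $\bar t<x_1$, that term tends to $\infty$. Otherwise the first agent's term has a limit of at least $-(1-\bar t)|y_1-x_1|\ge F(x,y)$, where $\bar t=1$ if $x_2>0$. At $x_2=0$, inequality (2) fails for the strategies $0,\frac12,1$.

**Failure under unrestricted constraints.** Suppose there are at least three agents, and let $G:X\to X$ be bounded and continuous. Choose finite sets $\Xi^\nu\to X$ in which distinct points differ in every agent's strategy. Let $D_a^\nu(w)=X_a$ if $w=\xi_{-a}$ for some $\xi\in\Xi^\nu$, and let it be empty otherwise. Take a bounded sequence of continuous costs, linear in $x_a$, with $c_a^\nu(y,\xi_{-a})=\langle G_a(\xi),y\rangle$.

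The feasible profiles are exactly the points of $\Xi^\nu$. The bifunctions are therefore the restrictions of $\langle G(x),x-y\rangle$ to $\Xi^\nu\times X$, and they lop-converge to this bifunction by [14, Proposition 3.4]. It satisfies (2) only if each $G_a$ is independent of $x_a$.

## 4 Consequences for the approximation of games

The constraints are *shared* when $D_a=C_a$ on $P_a$ for every $a$. This includes constant constraint sets.

**Theorem 4.1** (Necessity of continuous convergence) *Suppose that the constraints are regular and shared. Let $F^\nu$ be the bifunctions of a bounded sequence of convex games, and let $F$ be the bifunction of a game with costs $c_a$. Then $F^\nu\xrightarrow{lop}F$ if and only if*
$$
c_a^\nu(y_a^\nu,x^\nu_{-a})-c_a^\nu(x^\nu)\to c_a(y_a,x_{-a})-c_a(x)\tag{6}
$$
*for all $a$ and all $(x^\nu,y^\nu)\in\Delta\to(x,y)$. Without constraints, boundedness need not be assumed, and (6) says that $\hat c_a^\nu$ converges continuously to $\hat c_a$.*

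*Proof* If (6) holds, then (L1) follows from inner semicontinuity of $D$, and (L2) holds with $x^\nu=x$.

Conversely, let $u$ be a cluster point of $\hat c_a^\nu(\cdot,x^\nu_{-a})$. It belongs to the set $U_a(x_{-a})$ in the proof of Theorem 3.4. With $x'=(y_a,x_{-a})$, it follows that
$$
u(y_a)-u(x_a)\le-F(x,x')=c_a(x')-c_a(x).
$$
Because the constraints are shared, $x'\in C$ and $x\in D(x')$. Exchanging $x$ and $x'$ gives the reverse inequality. Equality thus holds for every cluster point, which proves (6). The last statement follows from Theorem 3.6 and the choice $x_a^\nu=0$. □

We next identify situations in which several criteria cannot emerge. A convex game is *monotone* if $\sum_a\langle v_a-v_a',x_a-x_a'\rangle\ge0$ whenever $v_a$ and $v_a'$ are subgradients of $c_a$ in the agent's own strategy at $x$ and $x'$, respectively.

**Proposition 4.2** (Limits that remain games) *Let the bifunctions of unconstrained convex games lop-converge to $F:X\times X\to\mathbb R$. Then $F$ is the bifunction of a convex game, and the normalized costs converge continuously, under any one of the following conditions:*

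(a) *$F(x,\cdot)$ is differentiable at $x$, for every $x$;*

(b) *the functions $c_a^\nu(\cdot,w)$ have gradients with a common Lipschitz constant;*

(c) *the approximating games are monotone.*

*Proof* Fix $a$ and $w$. It suffices to show that the function $u_x$ in (3) is the same for all $x$ with $x_{-a}=w$. That function then serves as $c_a(\cdot,w)$. Theorem 4.1 gives continuous convergence, and hence continuity of $c_a$.

Under (a), inequality (2) shows that every subgradient of $u_x$ at $z$ is a subgradient of $s_a((z,w),\cdot)$ at $z$. The latter is unique. So all the functions $u_x$ have the same gradient, and they coincide.

For the other cases, note that (5) determines every cluster point of the normalized costs along the sequence in (L2). Thus, for each $x$ with $x_{-a}=w$, there are $w^\nu\to w$ with $\hat c_a^\nu(\cdot,w^\nu)\to u_x$ along the whole sequence. Under (b), $u_x$ is consequently differentiable, and (a) holds.

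Under (c), let $u$ and $u'$ be two such limits, obtained from $w^\nu$ and $\tilde w^\nu$. Apply monotonicity at $(z,w^\nu)$ and $(z',\tilde w^\nu)$. The subgradients are bounded and $w^\nu-\tilde w^\nu\to0$, so the rivals' terms vanish in the limit. We obtain $v\in\partial u(z)$ and $v'\in\partial u'(z')$ with $\langle v-v',z-z'\rangle\ge0$.

Let both functions be differentiable at $z'$, and take $z=z'+te$ with $t\downarrow0$. Then $\langle\nabla u(z')-\nabla u'(z'),e\rangle\ge0$ for every $e$. The gradients agree almost everywhere, so $u=u'$. □

**Absence of compactness.** The unconstrained games with $c_1^\nu(x)=x_1\sin\nu x_2$ and $c_2^\nu=0$ form a bounded sequence. By Proposition 4.2(b), no subsequence has an everywhere finite lop-limit. Oscillating weights on the criteria $\pm x_1$ thus fail where the oscillating reference points of Sect. 2.1 succeed.

## 5 Quantification of the approximation

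In this section $D_a\equiv[0,1]^{n_a}$, so $C=[0,1]^n$ and $\Delta=C\times C$.

### 5.1 Lop-error

The lop-distance of [14] is the Attouch–Wets distance between the sup-projections $x\mapsto\sup_yF(x,y)$. It does not separate the limit in Sect. 2.1 from the game with zero costs. We therefore measure the violation of (L1) and (L2) directly.

**Definition 5.1** (*Lop-error*) For continuous $G,F:\Delta\to\mathbb R$, the error $e(G,F)$ is the infimum of all $\delta>0$ such that

(E1) $G\ge F-\delta$ on $\Delta$;

(E2) for every $x\in C$, there is $x'\in C$ with $|x'-x|\le\delta$ and $G(x',\cdot)\le F(x,\cdot)+\delta$ on $C$.

**Proposition 5.2** (Error and convergence) *The lop-distance between $G$ and $F$ is at most $e(G,F)$. If $F$ is continuous and the $F^\nu$ come from a bounded sequence of convex games, then $F^\nu\xrightarrow{lop}F$ if and only if $e(F^\nu,F)\to0$.*

*Proof* Conditions (E1) and (E2) put the epigraphs of the sup-projections within Hausdorff distance $\delta$. This bounds their Attouch–Wets distance as defined in [14].

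If $e(F^\nu,F)\to0$, continuity of $F$ gives (L1) and (L2). Conversely, assume lop-convergence and fix $\delta>0$. The functions $F^\nu(x,\cdot)$ are equi-Lipschitz on $C$. If (E1) failed for infinitely many $\nu$, a cluster point of the violating pairs would therefore violate (L1).

Suppose that (E2) fails at points $\bar x^\nu\to_Nx$, and take $x^\nu\to x$ from (L2). For large $\nu\in N$ we have $|x^\nu-\bar x^\nu|\le\delta$, so some $y^\nu$ satisfies $F^\nu(x^\nu,y^\nu)>F(\bar x^\nu,y^\nu)+\delta$. A convergent subsequence of $y^\nu$ contradicts (L2). □

### 5.2 The optimal rate

To achieve a small error, one small displacement of the profile must communicate a reference point to every agent. Each agent can read only its rivals' coordinates.

**Lemma 5.3** (Encoding in the rivals' strategies) *Let $0\le k_a\le n_a$ be integers, let $\kappa=\max\{1,\max_ak_a/m_a\}$, and let $M\in\mathbb N$. There are mappings $T_a:X_{-a}\to[0,1]^{k_a}$, with Lipschitz constant at most $4nM^\kappa$, that have the following property. For any targets $t_a\in[0,1]^{k_a}$, every axis-parallel cube of side $1/M$ contains a point $x'$ with*
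$$
|T_a(x'_{-a})-t_a|\le2/M\qquad\text{for all }a.
$$

*Proof* Let $\tau(r)=2\operatorname{dist}(r,\mathbb Z)$, applied componentwise to vectors.

Suppose first that $\kappa=1$. We assign distinct coordinates $i(a,j)$ of $X$ to the pairs $(a,j)$ with $1\le j\le k_a$, so that $i(a,j)$ does not belong to agent $a$. Hall's theorem permits this. Indeed, the pairs of one agent can use $m_a\ge k_a$ coordinates, and pairs from two or more agents can together use all $n\ge\sum_ak_a$ coordinates. Let the $j$th component of $T_a$ be $\tau(Mx_{i(a,j)})$. All targets can then be met exactly.

If $\kappa>1$, some agent $a$ has $n_a\ge k_a>m_a$, and $\kappa=k_a/m_a$. The other agents need at most $m_a<n_a$ coordinates in total. We serve them as before with distinct coordinates of agent $a$. All coordinates of $w=x_{-a}$ remain available for $T_a$.

Write $m=m_a$, $d=k_a-m$ and $Q=\lceil M^{d/m}\rceil$. Let $\Theta$ be the $d\times m$ matrix whose $(l,i)$ entry is the fractional part of $Q^{i-1}/M^l$. Set
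$$
T_a(w)=\big(\tau(v),\tau(\Theta v)\big),\qquad v=MQw .
$$
Its Lipschitz constant is at most $2mMQ\le4nM^\kappa$.

As $w$ ranges over a cube of side $1/M$, $v$ ranges over a cube of side $Q$. In the unit cube at its lowest corner, choose $v^0$ so that $\tau(v^0)$ meets the first $m$ targets. Every $v=v^0+r$ with $r\in\{0,\dots,Q-1\}^m$ meets them as well. Moreover,
$$
(\Theta r)_l\equiv J/M^l\pmod 1,\qquad\text{where }J=\sum_ir_iQ^{i-1}.
$$
Since $Q^m\ge M^d$, we can prescribe $J=\sum_{l=1}^dJ_lM^{l-1}$ with arbitrary digits $J_l\in\{0,\dots,M-1\}$. The fractional part of $J/M^l$ lies in $[J_l/M,(J_l+1)/M)$. Hence $\Theta v$ can be placed within $1/M$ of any point modulo $\mathbb Z^d$. This meets the remaining targets within $2/M$. □

Fix $p_a\in\mathbb N\cup\{\infty\}$, not all equal to $1$. Let $\mathcal M$ be the class of bifunctions $F(x,y)=-\sum_as_a(x,y_a)$ with
$$
s_a(x,y)=\sup_i\big[c_a^i(y,x_{-a})-c_a^i(x)\big],
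$$
where agent $a$ has at most $p_a$ criteria $c_a^i$, each convex in $x_a$ and $1$-Lipschitz on $X$. By Proposition 3.3, these are bifunctions of convex multicriteria games. Let $\mathcal G_L$ be the class of bifunctions of convex games whose costs are $1$-Lipschitz in $x_a$ and $L$-Lipschitz in $x_{-a}$.

**Theorem 5.4** (Sharp rate) *Let*
$$
k_a=\min\{n_a,p_a-1\},\qquad\kappa=\max\Big\{1,\ \max_a\frac{k_a}{n-n_a}\Big\}.
$$
*There is a constant $\gamma$, depending only on $n$, such that for all $L\ge18n$,*
$$
\frac1{21}\,L^{-1/\kappa}\ \le\ \sup_{F\in\mathcal M}\ \inf_{G\in\mathcal G_L}e(G,F)\ \le\ \gamma\,L^{-1/\kappa}.
$$
*The lower bound holds for a single $F$ with linear criteria, independent of $L$.*

*Proof* *Upper bound.* Fix $F\in\mathcal M$. We first find functions $u_a(t;y,w)$, with $t\in[0,1]^{k_a}$, that are convex in $y$, are Lipschitz in $t,y,w$ with constants $4,1,2$, and satisfy
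$$
u_a(t;y,x_{-a})-u_a(t;x_a,x_{-a})\le s_a(x,y).\tag{7}
$$
We also require that, for each $x\in C$, some $t=t_a(x)$ gives equality for all $y$.

If $k_a=n_a$, take $u_a(t;y,w)=s_a((t,w),y)$ and $t_a(x)=x_a$. Then (7) is (2).

Otherwise, list the criteria as $c_a^0,\dots,c_a^{k_a}$, with repetitions if needed, and take
$$
u_a(t;y,w)=\max_i\big[c_a^i(y,w)-z_i\big],\qquad z_0=0,\quad z_i=c_a^i(0)-c_a^0(0)+4t_i-2\ \ (i\ge1).
$$
Inequality (7) is immediate. Since $c_a^i-c_a^0$ is $2$-Lipschitz, for $x\in C$ we can choose $t$ so that $z_i=c_a^i(x)-c_a^0(x)$ for all $i$. Then $u_a(t;y,x_{-a})=s_a(x,y)+c_a^0(x)$, which gives equality.

Let $M=\lfloor(L/(18n))^{1/\kappa}\rfloor$, take $T_a$ from Lemma 5.3, and define
$$
c_a(y,w)=u_a\big(T_a(w);y,w\big).
$$
The Lipschitz constant in $w$ is at most $16nM^\kappa+2\le L$, so the bifunction $G$ of this game lies in $\mathcal G_L$. By (7), $G\ge F$.

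Given $x\in C$, apply the lemma with the targets $t_a(x)$ to a cube of side $1/M$ that contains $x$ and lies in $C$. The Lipschitz bounds give $G(x',y)\le F(x,y)+21|A|/M$ for all $y\in C$. Hence $e(G,F)\le21n/M$, which proves the upper bound.

*Lower bound.* Choose $a$ maximizing $k_a/m_a$, and write $k=k_a\ge1$ and $m=m_a$. Give agent $a$ the criteria $0,x_{a,1},\dots,x_{a,k}$, and give each other agent the single criterion $0$. Then $F(x,y)=-s(x_a,y_a)$, where
$$
s(\xi,z)=\max\{0,z_1-\xi_1,\dots,z_k-\xi_k\}.
$$

Let $G\in\mathcal G_L$ have costs $c_b$, and let $\delta>e(G,F)$. Regard $\xi\in[0,1]^k$ as a strategy of $a$ by appending zeros. Apply (E2) at $x=(\xi,0)$ to obtain $x'$, and put $w(\xi)=x'_{-a}\in[0,\delta]^m$. Conditions (E1) and (E2), with the deviation $(z,w(\xi))$, give
$$
-\delta\le c_a(z,w(\xi))-c_a(x')-s(\xi,z)\le2\delta\qquad\text{for all }z\in[0,1]^{n_a}.
$$
Consequently, $c_a(\xi',w(\xi))-c_a(\xi,w(\xi))\ge s(\xi,\xi')-3\delta$ for all $\xi,\xi'\in[0,1]^k$. Add the same inequality with $\xi$ and $\xi'$ exchanged. Since $s(\xi,\xi')+s(\xi',\xi)\ge|\xi-\xi'|$, we obtain
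$$
|\xi-\xi'|-6\delta\le2L\,|w(\xi)-w(\xi')|.\tag{8}
$$
Taking $|\xi-\xi'|=1$ gives $\delta\ge1/(8L)$. This settles the case $\kappa=1$.

If $\kappa=k/m>1$, consider the grid of spacing $7\delta$ in $[0,1]^k$, which has at least $(7\delta)^{-k}$ points. By (8), their images under $w$ are at mutual distance at least $\delta/(2L)$. The cube $[0,\delta]^m$ holds at most $(2L+1)^m\le(3L)^m$ such points. Therefore $\delta\ge(3L)^{-m/k}/7\ge L^{-1/\kappa}/21$. □

By Proposition 5.2, the upper bound also holds for the lop-distance; the lower bound concerns the lop-error only. When the number of criteria is unrestricted, the rate is $1/L$ exactly when no agent controls more than half of the variables. If agent $a$ does control more than half, the rate is $L^{-(n-n_a)/n_a}$.
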